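\documentclass[12pt,reqno]{amsart}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{{\rm Tr\,}}
\numberwithin{equation}{section}

\begin{document}
\title[Finite fuel problems with exit time: a short proof]{A short proof of the viscosity characterization for regular finite fuel problems with exit time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rokhlin and Mironenko studied the control of a diffusion up to its exit from an open set, when a finite stock of fuel is consumed at a bounded rate. For Lipschitz coefficients and a bounded continuous discounted reward they showed that the value function is the only bounded continuous viscosity solution of a Dirichlet problem for the Hamilton-Jacobi-Bellman (HJB) equation. They assumed classical solvability of the equation without fuel, strong uniqueness for the equation with infinite fuel, and a Lipschitz-type bound in the control variable. We give a short proof of this theorem, invoking neither the stochastic Perron method nor a dynamic programming principle. The main step is to pass to lower semicontinuous envelopes of the payoffs before maximizing over the controls. We also show that the third assumption can be omitted.
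\end{abstract}

\maketitle

\section{Introduction} \label{sec:1}

Suppose that a controller collects a reward while a random system $X$ remains in a domain $G$, and pays for each intervention from a limited stock of fuel. One wants to recover the best expected reward from the HJB equation.

Problems with finite fuel go back to \cite{BatChe67,BenSheWit80}, where the fuel can be spent instantaneously. For such singular controls a viscosity characterization of the value function was obtained in \cite{MotSar07}. The regular case, with a bounded consumption rate and an exit time, was treated by Rokhlin and Mironenko \cite{RokMir15}. Their main theorem is the subject of this note, and their proof is the only one known to us. It first converts the fuel constraint into an exit condition. Then it applies the stochastic Perron method of \cite{BaySir13}, in the form of \cite[Theorems 1--3]{Rok14}, to the problems with finite and with infinite fuel. This involves equations started at arbitrary stopping times from random points, two lattices of stochastic semisolutions, monotone approximation of their envelopes, and a local modification argument for each lattice.

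The other standard route is dynamic programming. The weak principles of \cite{BouTou11,BouNut12} assume that the payoff of each control is lower semicontinuous in the initial state. The principle of \cite{DeAMil23}, which allows finite fuel and exit times, assumes that it is continuous. In our setting this is not known a priori, since exit times may be discontinuous and the reward may change sign. Moreover, a control may cease to be admissible under an arbitrarily small loss of fuel.

We turn to the model of \cite{RokMir15}. Let $W$ be an $m$-dimensional Wiener process and let $A=[\underline a,\overline a]$ be a compact interval containing $0$. The set $\mathcal U$ of controls consists of the $A$-valued processes that are progressively measurable for the augmented filtration of $W$. The state $Z=Z^{z,\alpha}=(X,Y)$ starts from $z=(x,y)$ and obeys
\begin{equation} \label{eq:state}
dX_s=b(X_s,\alpha_s)\,ds+\sigma(X_s,\alpha_s)\,dW_s,\qquad dY_s=-|\alpha_s|\,ds.
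\end{equation}
Here $b$, $\sigma$ are continuous on $\mathbb R^d\times A$ and Lipschitz in $x$, uniformly in $a$. A control is \emph{admissible}, $\alpha\in\mathcal A(y)$, if $\int_0^\infty|\alpha_s|\,ds\le y$ a.s., that is, if the fuel $Y$ stays nonnegative. Let $G\subset\mathbb R^d$ be an open set, possibly unbounded, and $\theta=\inf\{s\ge 0:X_s\notin G\}$. For $\beta>0$ and a bounded continuous function $f$ on $\mathbb R^d\times A$ put
\begin{equation} \label{eq:value}
J(x,\alpha)=\mathsf E\int_0^\theta e^{-\beta s}f(X_s,\alpha_s)\,ds,\qquad v(x,y)=\sup_{\alpha\in\mathcal A(y)}J(x,\alpha).
\end{equation}
We consider $v$ on the closure of $\Pi=G\times(0,\infty)$. Note that $J(x,\alpha)=0$ for $x\in\partial G$, and $|J|\le M:=\sup|f|/\beta$.

Our proof builds the missing semicontinuity into a definition. Let $J^\alpha(x,y)=J(x,\alpha)$ if $\alpha\in\mathcal A(y)$, and $J^\alpha(x,y)=-\infty$ otherwise. Writing $w_*$, $w^*$ for the lower and upper semicontinuous (lsc and usc) envelopes of a function $w$, we have
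\begin{equation} \label{eq:u}
u:=\sup_{\alpha\in\mathcal U}\,(J^\alpha)_*\ \le\ v\ \le\ v^*\quad\text{on }\overline\Pi.
\end{equation}
A control that nearly attains $u$ at a point is admissible, and does almost as well, in a neighborhood of this point. Hence finitely many controls serve a whole compact set, and a single step of deterministic length shows that $u$ is a supersolution. The same step shows that $v^*$ is a subsolution. The two functions agree on $\partial\Pi$, so they coincide by comparison. Apart from basic It\^o calculus, we use only the standard comparison theorem with pointwise boundary data, which is needed in \cite{RokMir15} as well.

Section \ref{sec:2} contains the theorem of \cite{RokMir15} (Theorem \ref{th:1}) and its complete proof. In Section \ref{sec:3} we remove the last of its three assumptions.

\section{Viscosity characterization of the value function} \label{sec:2}

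For a $C^2$ function $\varphi$ and $a\in A$ put
\begin{align*}
\mathcal L^a\varphi&=b(x,a)\cdot\varphi_x+\tfrac12\Tr(\sigma(x,a)\sigma^T(x,a)\varphi_{xx}),\\
R^a\varphi&=f(x,a)+\mathcal L^a\varphi-|a|\varphi_y-\beta\varphi.
\end{align*}
If $\varphi$ depends on $x$ only, the term $|a|\varphi_y$ is absent. The HJB equation of the problem (\ref{eq:value}) reads
\begin{equation} \label{eq:hjb}
-\max_{a\in A}R^aw=0\quad\text{in }\Pi.
\end{equation}
A $C^2$ function $\varphi$ \emph{touches} $w$ from above (below) at $z_0$ if $\varphi(z_0)=w(z_0)$ and $\varphi\ge w$ ($\varphi\le w$) near $z_0$ in the domain of $w$. A bounded usc function $w$ on $\overline\Pi$ is a (viscosity) \emph{subsolution} of (\ref{eq:hjb}) if $\max_aR^a\varphi(z_0)\ge0$ whenever $\varphi$ touches $w$ from above at $z_0\in\Pi$. A bounded lsc function is a \emph{supersolution} if $\max_aR^a\varphi(z_0)\le0$ whenever $\varphi$ touches it from below at $z_0\in\Pi$. A continuous function with both properties is a \emph{solution}. These notions are local, so we may take test functions $\varphi$ with compact support.

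The first hypothesis concerns the problem without fuel.

\begin{assumption} \label{as:1}
There is a bounded function $\psi\in C(\overline G)\cap C^2(G)$ such that $R^0\psi=0$ in $G$ and $\psi=0$ on $\partial G$.
\end{assumption}

The problem with infinite fuel has the value function $\overline v(x)=\sup_{\alpha\in\mathcal U}J(x,\alpha)$, $x\in\overline G$, and leads to the following problem for a function $w=w(x)$:
\begin{equation} \label{eq:inf}
-\max_{a\in A}R^aw=0\ \text{ in }G;\qquad -\max_{a\in A}R^aw=0\ \text{ or }\ w=0\ \text{ on }\partial G.
\end{equation}
Its sub- and supersolutions are bounded semicontinuous functions on $\overline G$, defined as above. The subsolution inequality is now required in $G$ and at the boundary points where $w>0$. The supersolution inequality is required in $G$ and at the boundary points where $w<0$.

\begin{assumption}[strong uniqueness] \label{as:2}
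If $w_1$ is a subsolution and $w_2$ is a supersolution of (\ref{eq:inf}), then $w_1\le w_2$ on $\overline G$.
\end{assumption}

\begin{assumption} \label{as:3}
For some $K>0$ we have $|R^a\psi-R^0\psi|\le K|a|$ on $G\times A$.
\end{assumption}

The boundary data are $g(x,0)=\psi(x)$ for $x\in\overline G$, and $g=0$ on $\partial G\times[0,\infty)$. Thus $g(x,y)=\psi(x)$ on the whole of $\partial\Pi$.

\begin{theorem}[{\cite[Theorem 1]{RokMir15}}] \label{th:1}
Let Assumptions \ref{as:1}--\ref{as:3} hold. Then $v$ is bounded and continuous on $\overline\Pi$, solves (\ref{eq:hjb}) in the viscosity sense, and equals $g$ on $\partial\Pi$. No other function has these properties.
\end{theorem}

We shall use two textbook facts. The first is the pair of moment estimates
\begin{equation} \label{eq:mom}
\mathsf E\sup_{s\le t}|Z^{z,\alpha}_s-z|^4\le C(1+|z|)^4t^2,\qquad
\mathsf E\sup_{s\le t}|Z^{z,\alpha}_s-Z^{z',\alpha}_s|^2\le C|z-z'|^2,
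\end{equation}
valid with one constant $C$ for all $t\le1$, $z$, $z'$ and $\alpha\in\mathcal U$: see \cite[Chap.~2, Sect.~5]{Kry80}.

The second is the comparison theorem \cite[Theorem 3.3, Example 3.6]{CraIshLio92}. Let $\mathcal O$ be a bounded open set, and let $w_1$, $w_2$ be a subsolution and a supersolution of the equation (\ref{eq:hjb}) in $\mathcal O$, respectively usc and lsc on $\overline{\mathcal O}$. If $w_1\le w_2$ on $\partial\mathcal O$, then $w_1\le w_2$ on $\overline{\mathcal O}$. The theorem applies because $\beta>0$, the coefficients of (\ref{eq:state}) are uniformly Lipschitz in the state, and $f$ is uniformly continuous on bounded sets.

For bounded $w_1$, $w_2$ comparison extends to $\mathcal O=\Pi$. Indeed, $b$ and $\sigma$ grow at most linearly, so for large $c>0$ the function $\ell(x)=c+\ln(1+|x|^2)$ satisfies
\begin{equation} \label{eq:ell}
\mathcal L^a\ell-\beta\ell\le-1\quad\text{on }\mathbb R^d\times A.
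\end{equation}
Hence, for $\delta>0$, the function $w_1-\delta(\ell+y)$ still satisfies the subsolution inequality, and it lies below $w_2$ on $\partial\Pi$ and for large $|z|$. Compare on the intersections of $\Pi$ with large balls and let $\delta\to0$.

\begin{lemma} \label{lem:1}
Under Assumption \ref{as:1}, $J(\cdot,0)=\psi$. If Assumption \ref{as:3} also holds, then $v(x,y)\le\psi(x)+Ky$ on $\overline\Pi$.
\end{lemma}
\begin{proof}
We may assume that $x\in G$. Take open sets $G_n\uparrow G$, containing $x$, whose closures are compact subsets of $G$. Put $\tau_n=n\wedge\inf\{s:X_s\notin G_n\}$. It\^o's formula gives
$$\mathsf E\left(\int_0^{\tau_n}e^{-\beta s}f(X_s,\alpha_s)\,ds+e^{-\beta\tau_n}\psi(X_{\tau_n})\right)=\psi(x)+\mathsf E\int_0^{\tau_n}e^{-\beta s}R^{\alpha_s}\psi(X_s)\,ds.$$
Since $\tau_n\uparrow\theta$ and $\psi$ is bounded, continuous and zero on $\partial G$, the left-hand side tends to $J(x,\alpha)$. The last term vanishes for $\alpha=0$. Under Assumption \ref{as:3} it is at most $Ky$ for $\alpha\in\mathcal A(y)$.
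\end{proof}

The next three lemmas use none of Assumptions \ref{as:1}--\ref{as:3}. Every control agrees $ds\otimes d\mathsf P$-a.e.\ with a non-anticipating Borel functional of $W$. We therefore work on the Wiener space and identify controls with such functionals. Given $t\in(0,1]$, let $\omega\otimes\omega'$ be the path equal to $\omega_s$ for $s\le t$ and to $\omega_t+\omega'_{s-t}$ for $s>t$. Under $\mathsf P\otimes\mathsf P$ it has the law $\mathsf P$. The continuation of a process $U$ after time $t$ is $U^\omega_s(\omega')=U_{t+s}(\omega\otimes\omega')$. For each $\omega$ the continuation $\alpha^\omega$ of a control is a control, and by Fubini's theorem
\begin{equation} \label{eq:adm}
\alpha\in\mathcal A(y)\quad\Longleftrightarrow\quad Y_t(\omega)\ge0\ \text{ and }\ \alpha^\omega\in\mathcal A(Y_t(\omega))\ \text{ for a.e. }\omega.
\end{equation}

\begin{lemma} \label{lem:2}
Let $\varphi$ be a compactly supported $C^2$ function of $z$, or of $x$ alone. For $z\in\overline\Pi$, $\alpha\in\mathcal U$, $t\in(0,1]$ and $\rho=t\wedge\theta$ we have $J(x,\alpha)-\varphi(z)=\mathsf E\Delta$, where
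$$\Delta(\omega)=\int_0^\rho e^{-\beta s}R^{\alpha_s}\varphi(Z_s)\,ds+e^{-\beta\rho}\bigl(J(X_\rho,\alpha^\omega)-\varphi(Z_\rho)\bigr).$$
Moreover, $|\Delta|$ is bounded by a constant independent of $z$, $\alpha$, $t$.
\end{lemma}
\begin{proof}
If $U$ is progressively measurable and $\mathsf E\int_0^{t+s}|U_r|^2dr<\infty$, then for a.e.\ $\omega$
$$\Bigl(\int_t^{t+s}U\,dW\Bigr)(\omega\otimes\cdot)=\int_0^sU^\omega\,dW\quad\text{a.s.}$$
This is evident for step processes. In general, approximate $U$ by step processes in $L^2$. By the It\^o isometry and Fubini's theorem, along a subsequence both sides converge in $L^2(\mathsf P)$ to the required limits for a.e.\ $\omega$.

Taking $U=\sigma(X,\alpha)$, we see that for a.e.\ $\omega$ the process $X^\omega$ is the unique solution of the first equation in (\ref{eq:state}) with the initial point $X_t(\omega)$ and the control $\alpha^\omega$. Split the integral in (\ref{eq:value}) at $\rho$ and integrate first in $\omega'$. As $J(X_\rho,\cdot)=0$ on $\{\theta\le t\}$, we obtain
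$$J(x,\alpha)=\mathsf E\left(\int_0^\rho e^{-\beta s}f(X_s,\alpha_s)\,ds+e^{-\beta\rho}J(X_\rho,\alpha^\omega)\right),$$
the integrand being measurable by Fubini's theorem. Now subtract the identity
$$\varphi(z)=\mathsf E\left(\int_0^\rho e^{-\beta s}\bigl(f(X_s,\alpha_s)-R^{\alpha_s}\varphi(Z_s)\bigr)\,ds+e^{-\beta\rho}\varphi(Z_\rho)\right),$$
given by It\^o's formula. Finally, $|\Delta|\le\sup_{a,z}|R^a\varphi|+M+\sup|\varphi|$.
\end{proof}

In the next two proofs $B=\{z:|z-z_0|\le2r\}$. The constants $C$ may depend on $\varphi$, $z_0$, $r$, $\varepsilon$, but not on $t$, $z$, $\alpha$.

\begin{lemma} \label{lem:3}
{\rm(i)} Let $\varphi$ touch $v^*$ from above at $z_0=(x_0,y_0)\in\overline\Pi$, where $x_0\in G$ or $v^*(z_0)>0$. Then $\max_aR^a\varphi(z_0)\ge0$. In particular, $v^*$ is a subsolution of (\ref{eq:hjb}).

{\rm(ii)} The function $\overline v^{\,*}$ is a subsolution of (\ref{eq:inf}).
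\end{lemma}
\begin{proof}
(i) Otherwise there are $\varepsilon,r>0$ such that on $B\cap\overline\Pi$
$$v\le\varphi,\qquad \max_{a\in A}R^a\varphi\le-\varepsilon,\qquad \varphi(x,y)\ge\varepsilon\ \text{ if }x\in\partial G.$$
(For $x_0\in G$ and small $r$ the last condition is void.) Let $t\in(0,1]$, $z\in\overline\Pi$, $|z-z_0|\le r$ and $\alpha\in\mathcal A(y)$. By (\ref{eq:mom}), outside an event of probability at most $Ct^2$ the process $Z$ stays in $B$ up to time $t$. Consider such a path.

If $\theta>t$, the integral in $\Delta$ is at most $-\varepsilon e^{-\beta}t$, and $J(X_t,\alpha^\omega)\le v(Z_t)\le\varphi(Z_t)$ a.s.\ by (\ref{eq:adm}). If $\theta\le t$, the integral is nonpositive, $J(X_\theta,\alpha^\omega)=0$ and $\varphi(Z_\theta)\ge\varepsilon$. In both cases $\Delta\le-\varepsilon e^{-\beta}t$. Thus, by Lemma \ref{lem:2},
$$J(x,\alpha)-\varphi(z)\le-\varepsilon e^{-\beta}t+Ct^2.$$
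Take the supremum over $\alpha\in\mathcal A(y)$, and then the usc envelope at $z_0$. We get $0\le-\varepsilon e^{-\beta}t+Ct^2$, which is false for small $t$.

(ii) Delete the variable $y$ in this argument: replace $Z$, $\overline\Pi$, $v$ by $X$, $\overline G$, $\overline v$, and each set $\mathcal A(\cdot)$ by $\mathcal U$.
\end{proof}

\begin{lemma} \label{lem:4}
The function $u$, defined in (\ref{eq:u}), is a supersolution of (\ref{eq:hjb}).
\end{lemma}
\begin{proof}
As a supremum of lsc functions, $u$ is lsc. It is bounded, since $-M\le(J^0)_*\le u\le M$. Suppose that $\varphi$ touches $u$ from below at $z_0\in\Pi$ and $R^a\varphi(z_0)>0$ for some $a\in A$. Choose $\varepsilon,r>0$ such that $B\subset\Pi$ and
$$u\ge\varphi,\qquad R^a\varphi\ge\varepsilon\quad\text{on }B.$$
Fix $t\in(0,1]$ with $|a|t\le r$. The open sets $\{\zeta\in\Pi:(J^\gamma)_*(\zeta)>\varphi(\zeta)-t^2\}$, $\gamma\in\mathcal U$, cover the compact set $B$. Hence there are $\eta\in(0,r)$, a finite Borel partition $B_1,\dots,B_n$ of $B$, and controls $\gamma^1,\dots,\gamma^n$ such that
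\begin{equation} \label{eq:cover}
\zeta\in\Pi\quad\text{and}\quad J^{\gamma^i}(\zeta)>\varphi(\zeta)-t^2\qquad\text{whenever }\operatorname{dist}(\zeta,B_i)<\eta.
\end{equation}
Let $\widehat Z=(\widehat X,\widehat Y)=Z^{z_0,a}$ correspond to the constant control $a$. Define $\alpha\in\mathcal U$ by
$$\alpha_s=a,\ \ s<t;\qquad \alpha^\omega=\gamma^i\ \text{ if }\widehat Z_t(\omega)\in B_i;\qquad\alpha^\omega=0\ \text{ if }\widehat Z_t(\omega)\notin B.$$
We use this one control for all initial points $z$ with $|z-z_0|<\eta t$. Let $Z=Z^{z,\alpha}$.

First, $\alpha$ is admissible. Indeed, $y_0>2r$ gives $Y_t=y-|a|t>0$. If $\widehat Z_t\in B_i$, then (\ref{eq:cover}) applies to $\zeta=(\widehat X_t,Y_t)$. So $J^{\gamma^i}(\zeta)>-\infty$, which means that $\gamma^i\in\mathcal A(Y_t)$. By (\ref{eq:adm}), $\alpha\in\mathcal A(y)$.

Next, by (\ref{eq:mom}), outside an event of probability at most $Ct^2$ we have
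$$\sup_{s\le t}|\widehat Z_s-z_0|\le r,\qquad\sup_{s\le t}|Z_s-\widehat Z_s|<\eta.$$
Here $C$ does not depend on $\eta$, because $|z-z_0|^2/\eta^2<t^2$. When these inequalities hold, $Z$ stays in $B$ up to time $t$, so $\rho=t$. Also, $\widehat Z_t\in B_i$ for some $i$, and (\ref{eq:cover}) applies to $\zeta=Z_t$. Thus $\Delta\ge\varepsilon e^{-\beta}t-t^2$, and Lemma \ref{lem:2} yields
$$J^\alpha(z)-\varphi(z)\ge\varepsilon e^{-\beta}t-Ct^2\quad\text{for }|z-z_0|<\eta t.$$
Since $\alpha$ does not depend on $z$, it follows that
$$0=u(z_0)-\varphi(z_0)\ge(J^\alpha)_*(z_0)-\varphi(z_0)\ge\varepsilon e^{-\beta}t-Ct^2.$$
This is false for small $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
The function equal to $M$ in $G$ and to $0$ on $\partial G$ is lsc. It is a supersolution of (\ref{eq:inf}), since $f-\beta M\le0$ in $G$ and nothing is required at the boundary points. Assumption \ref{as:2} and Lemma \ref{lem:3}(ii) therefore give
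\begin{equation} \label{eq:lateral}
\overline v^{\,*}\le0\quad\text{on }\partial G.
\end{equation}
By Lemma \ref{lem:1}, the continuity of $\psi$ and the inequality $v\le\overline v$,
\begin{equation} \label{eq:chain}
\psi=(J^0)_*\le u\le v\le v^*\le\min\{\psi+Ky,\ \overline v^{\,*}\}\quad\text{on }\overline\Pi.
\end{equation}
The right-hand side is at most $\psi$ if $y=0$ and, by (\ref{eq:lateral}), if $x\in\partial G$. Hence $u=v^*=g$ on $\partial\Pi$.

By Lemmas \ref{lem:3}(i), \ref{lem:4} and comparison, $v^*\le u$ on $\overline\Pi$. So $u=v=v^*$, and $v$ is a bounded continuous solution of (\ref{eq:hjb}), equal to $g$ on $\partial\Pi$. Any two such solutions coincide, again by comparison.
\end{proof}

\begin{remark}
The bounds $\psi$, $\psi+Ky$, $\overline v$ in (\ref{eq:chain}) are those of \cite{RokMir15}, as is their use for reducing the theorem to ordinary comparison (cf.\ \cite{BayZha15}). There they have to be stochastic semisolutions, which for $\overline v$ requires solving the infinite fuel problem first. Here they are just pointwise bounds, and all we need to know about $\overline v$ is (\ref{eq:lateral}).
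\end{remark}

\begin{remark}
Enclosing $v$ between a supersolution from below and a subsolution from above is the scheme of \cite{BaySir13}. The conditioning in Lemma \ref{lem:2} is the fixed-time case of the pseudo-Markov property \cite{FleSou89,ClaTalTan16}. Pasting controls over a cover adapted to a test function comes from \cite{BouTou11}, and leaving slack in a constraint to retain admissibility comes from \cite{BouNut12}. Deterministic steps with an $o(t)$ error are used in \cite{Sir15}. What we add is the choice (\ref{eq:u}) of the lower function, which makes the covering argument work with no regularity of the payoffs.
\end{remark}

\section{Behavior of the value function at zero fuel} \label{sec:3}

Assumption \ref{as:3} served only to give the inequality $v^*(x,0)\le\psi(x)$. This can also be derived from Lemma \ref{lem:3}(i), which allows $y_0=0$.

\begin{theorem} \label{th:2}
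The conclusion of Theorem \ref{th:1} holds under Assumptions \ref{as:1} and \ref{as:2} alone.
\end{theorem}
\begin{proof}
Fix $\delta>0$. The set $D=\{x\in\overline G:\overline v^{\,*}\ge\psi+\delta\ell\}$ is closed and bounded, and $D\subset G$ by (\ref{eq:lateral}). The function $R^a\psi(x)$ is uniformly continuous on $D\times A$ and vanishes at $a=0$. So there is $N>0$ with $R^a\psi\le\delta+N|a|$ on $D\times A$.

Put $\varphi=\psi+\delta\ell+Ny$ and suppose that $\mu=\sup_{\overline\Pi}(v^*-\varphi)>0$. As $v^*$ is bounded and usc, and $\varphi\to\infty$ at infinity, the supremum is attained at some point $z_0=(x_0,y_0)$. From $v^*\le\overline v^{\,*}$ we get $x_0\in D\subset G$. The function $\varphi+\mu$ is $C^2$ near $z_0$ and touches $v^*$ from above there. But (\ref{eq:ell}) gives
$$R^a(\varphi+\mu)(z_0)\le R^a\psi(x_0)-\delta-N|a|-\beta\mu\le-\beta\mu,\quad a\in A,$$
contrary to Lemma \ref{lem:3}(i). Thus $v^*(x,0)\le\psi(x)+\delta\ell(x)$. Letting $\delta\to0$, we obtain $v^*(x,0)\le\psi(x)$, and the rest of the proof of Theorem \ref{th:1} is unchanged.
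\end{proof}

\end{document}
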